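\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath}
\newtheorem{fact}{Fact}
\newcommand{\D}{\mathcal{D}}
\newcommand{\mst}{\mathrm{mst}}

\begin{document}
\title{Boolean Matrix Multiplication on the Congested Clique
for Data Clustered in an Unknown Metric}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Data Clustered in an Unknown Metric}
\institute{}
\maketitle

\begin{abstract}
We give a congested clique protocol for the Boolean product of two
$n\times n$ matrices that profits from clustering of the input without
being told in which metric the input is clustered. The $n$ nodes know
only a family of $2^{\tilde O(n)}$ metrics on $\{0,1\}^n$ whose balls
of radius $r\ge 1$ contain $n^{O(r)}$ points. Let $M$ be the least cost,
over all these metrics, of a minimum spanning tree (MST) of the rows of
the first matrix or of the columns of the second one. With high
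probability, the protocol takes $\tilde O(\sqrt{M/n+1})$ rounds, using
exponential local computation. Lingas proved this round bound for the
Hamming metric. For general families, earlier methods give only
$\tilde O(M/n+1)$ rounds or the cost of an unrestricted product. In
particular, $\tilde O(\sqrt{K/n+1})$ rounds suffice if one of the
matrices is a sum of $K$ rectangles under unknown orders of its rows and
columns. The square root is optimal, up to logarithmic factors, among
protocols that bring each whole row together with each whole column. We
also show that the limit on the size of the family cannot be dropped
unless unrestricted Boolean products take polylogarithmically many rounds.
\end{abstract}
\begin{keywords}
Boolean matrix product, minimum spanning tree (MST), extended Hamming
distance, fingerprints, online learning, congested clique.
\end{keywords}

\section{Introduction}

The congested clique \cite{LPPP05} is a model of distributed computing
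that charges only for communication. It has $n$ nodes working in
synchronous rounds. In a round, every ordered pair of nodes can be used
to pass one message of $O(\log n)$ bits, and computation inside a node
is free. In the matrix multiplication problem, node $i$ starts with the
$i$-th rows of two $n\times n$ matrices $A$ and $B$ and has to end with
the $i$-th row of their product.

Censor-Hillel et al.\ \cite{CK19} solve this problem over the integers,
and hence for Boolean matrices, in $O(n^{1-2/\omega+\epsilon})$ rounds,
where $\omega$ is the exponent of matrix multiplication. With the bound
$\omega\le 9/4$ from the recent preprint \cite{O26}, this is
$O(n^{1/9+\epsilon})$. Faster protocols are known for sparse matrices
\cite{CDKL21,CLT20} and for clustered ones. For the latter, Lingas
\cite{Lin24} gave a randomized protocol that takes
$\tilde O(\sqrt{M/n+1})$ rounds when the rows of $A$ or the columns of
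$B$ have a spanning tree of cost $M$ in the Hamming metric. It finds an
approximate MST by dimension reduction and cuts a traversal of the tree
into pieces that are cheap to transmit. The parameter $M$ comes from
the sequential algorithms in \cite{BL01,GL03}.

At the end of \cite{Lin24}, Lingas notes that his bound also holds for
the extended Hamming distance of \cite{GL03}, which charges one unit for
a whole run of equal mismatches. This distance depends on the order of
the coordinates. The product does not: it is unchanged when the columns
of $A$ and the rows of $B$ are permuted in the same way. There are thus
$n!$ equally legitimate extended Hamming distances, and the one given by
the input order may be useless while another one shows that the rows
are highly clustered. This suggests the following question.

\begin{quote}
Do the nodes have to know the metric in which the data are clustered?
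\end{quote}

The difficulty is a circular one. Pairs of close rows would reveal a
good metric, but a good metric seems necessary to find such pairs.
Moreover, a node can read only $O(\log n)$ uncompressed rows per round.

The closest general tool is the reconstruction protocol of Montealegre
et al.\ \cite{MPRT}. If the input belongs to a known set of $2^s$
graphs, then all nodes can learn it in $\tilde O(s/n+1)$ rounds. In our
setting there are $2^{\tilde O(M+n)}$ possible clustered matrices, so
this takes $\tilde O(M/n+1)$ rounds. We know of no earlier bound better
than the minimum of this one and that for unrestricted products. In
sequential computation, matrices formed by few rectangles are multiplied
quickly in \cite{BGKM26,KLO26}. Those algorithms either receive suitable
orders of the rows and columns or rely on a further assumption, such as
bounded twin-width.

We show that the metric need not be known. Let $\D$ be any family of at
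most $2^L$ metrics on $\{0,1\}^n$ whose balls of radius $r\ge 1$ have
$n^{O(r)}$ points, and let $\lambda=1+L/n$. Let $M$ be the least MST
cost of the rows of $A$ or the columns of $B$ over all metrics in $\D$.
Knowing only $\D$, the nodes can compute the Boolean product with high
probability (w.h.p.) in
\[
\tilde O\left(\lambda+\sqrt{\lambda M/n}\right)
\]
rounds (Theorem \ref{theo: main}). For $L=\tilde O(n)$, this is the
bound of \cite{Lin24} with the best metric of the family in place of the
Hamming one. For such families and $M=n^{1+\mu}$, it is polynomially
smaller than both earlier bounds for every fixed $0<\mu<2/9$.

The theorem covers the extended Hamming distance and the edit distance
under the best order of the coordinates. It also covers rows that become
clustered only after an unknown bijection computed by a circuit of
near-linear size. Already the first of these choices can lower the MST
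cost from $\Omega(n^2)$ to $\tilde O(n)$ (Lemma \ref{lem: sep}). For a
single known metric of the above kind with $O(\log n)$-bit integer
values, the method also gives all pairwise distances and an exact MST
in $\tilde O(M/n^{3/2}+1)$ rounds (Theorem \ref{theo: mst}). Our
protocols use exponential local computation. We claim no improvement for
the product when the metric is fixed to be the Hamming one (see Final
Remarks).

We add two lower bounds. The square root cannot be improved, beyond
logarithmic factors, by a protocol in which each whole row meets each
whole column at some node, as happens in \cite{Lin24} and here (Theorem
\ref{theo: meet}). The term $\lambda$ cannot be improved by any
protocol, again up to logarithmic factors, as long as it is below the
round complexity of the unrestricted Boolean product (Theorem
\ref{theo: size}).

To break the circle, we never try to identify the metric. We grow about
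$\sqrt{M/(\lambda n)}$ groups of rows, each with a short description. A
group keeps weights on the candidate metrics and uses them to predict
further rows. It trains on short fingerprints of a random sample of
rows. Most sampled rows may be unrelated to the group, but the update
rule makes them harmless. The training halves the fingerprint length
needed for most related rows, so the next sample can be twice as large
at the same cost.

Several ingredients are classical. Decoding a hash value against side
information goes back to Slepian and Wolf \cite{SW73}; see \cite{Orl93}
for a worst-case version. Our update rule is a variant of Bayesian
prediction with specialists \cite{FSSW97}, and passing from a mistake
bound to a sample bound follows \cite{Lit89}. The proof of Theorem
\ref{theo: size} combines the counting of protocols (cf.\ \cite{KS18})
with Yao's principle \cite{Yao77} and an Occam argument \cite{BEHW87}.

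Section 2 fixes the notation and gives lemmata on routing and
fingerprints. Section 3 constructs the groups. Section 4 applies them to
Boolean products and to MSTs, and Section 5 proves the lower bounds.

\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$ and assume that $n$ is sufficiently large.
Logarithms are binary, $\tilde O$ hides factors polylogarithmic in $n$,
and w.h.p.\ means with probability at least $1-n^{-\gamma}$ for any
prescribed constant $\gamma\ge 1$. A message has $\beta=\Theta(\log n)$
bits. The $i$-th row of $A$ is $a_i$, and the transpose of $A$ is $A^t$.
A matrix can be transposed in one round. Information known to all nodes
is called {\em public}.

Fix a constant $c\ge 2$. A metric $d$ on $\{0,1\}^n$ is {\em admissible}
if
\[
|\{y : d(x,y)\le r\}|\le n^{cr}
\]
for every point $x$ and every integer $r\ge 1$. For a finite nonempty
family $\D$ of admissible metrics, $\mst_{\D}(A)$ is the minimum over
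$d\in\D$ of the cost of an MST of the rows of $A$ under $d$.

The Hamming distance $h$ and the edit distance are admissible, since an
elementary operation can be chosen in $O(n)$ ways. The {\em extended
Hamming distance} $eh(x,y)$ of \cite{GL03} is the number of maximal runs
of equal nonzero entries in the integer vector $v=x-y$. With
$v_0=v_{n+1}=0$, we have
\begin{equation}\label{eq: eh}
eh(x,y)=\frac12\sum_{j=0}^{n}|v_{j+1}-v_j|,
\end{equation}
so $eh$ is a metric. It is admissible because $y$ is determined by $x$
and $eh(x,y)$ intervals. Also, $eh\le h$.

If $d$ is admissible and $g$ is a bijection of $\{0,1\}^n$, then
$d(g(x),g(y))$ is admissible. Letting $g$ range over the permutations of
the coordinates gives a family of at most $2^{n\log n}$ metrics. Letting
it range over the bijections computed by circuits with $\tilde O(n)$
binary gates gives a family of $2^{\tilde O(n)}$ metrics.

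Our first fact follows by walking around a spanning tree and taking
shortcuts.

\begin{fact}\label{fact: tour}
If the rows of a matrix have a spanning tree of cost $M$ in a metric,
then any two or more of the rows can be arranged in a cycle of cost at
most $2M$.
\end{fact}

\begin{fact}\label{fact: mst}\cite{Now21}
If each node knows the $O(\log n)$-bit weights of the edges at its vertex
in an $n$-vertex graph, then an MST can be found deterministically in
$O(1)$ rounds.
\end{fact}

\subsection{Routing}

\begin{lemma}\label{lem: route}
Consider a collection of bit strings, each with a source node and a set
of recipient nodes, where the lengths, sources and recipients are
public. Suppose that every node is the source of at most $s$ bits,
counting each string once, and a recipient of at most $s$ bits. Then all
strings can be delivered in $O(s/n+\log n)$ rounds.
\end{lemma}
\begin{proof}
Assign to each bit an independent, uniformly random relay node. The
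source passes the bit to the relay, which passes it to all recipients.
In each of the two hops, the load of a fixed link is binomial with mean
at most $s/n$. By the Chernoff bound, it exceeds $6s/n+3\log n$ with
probability at most $n^{-3}$. Hence some assignment keeps all $2n^2$
loads within this bound. Every node computes the lexicographically first
such assignment, so the bits can be sent in a fixed order without
headers. \qed
\end{proof}

\subsection{Fingerprints}

Identify $\{0,1\}^n$ linearly with the field $GF(2^n)$, and let $\alpha$
be a uniformly random nonzero element. The {\em $b$-bit fingerprint} of
$x$ consists of the first $\min\{b,n\}$ bits of $\alpha x$. Thus it never
has more than $n$ bits, and for $b\ge n$ it determines $x$. To {\em
decode} it against a list $\Lambda\subseteq\{0,1\}^n$ is to return the
first element of $\Lambda$ with this fingerprint, or ``absent'' if there
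is none. The decoding is {\em correct} if it returns $x$ when
$x\in\Lambda$ and ``absent'' otherwise.

\begin{lemma}\label{lem: finger}
For $x$, $b$ and $\Lambda$ independent of $\alpha$, the decoding is
incorrect with probability at most $|\Lambda|2^{-b}$.
\end{lemma}
\begin{proof}
For $y\ne x$, the element $\alpha(x-y)$ is uniform among the nonzero
elements. So the fingerprints of $x$ and $y$ agree with probability
$(2^{n-b}-1)/(2^n-1)\le 2^{-b}$ if $b<n$, and never if $b\ge n$. Sum
over $y\in\Lambda\setminus\{x\}$. \qed
\end{proof}

\section{Grouping Rows Clustered in an Unknown Metric}

In this section, $\D$ is a public family of at most $2^L$ admissible
metrics, where $1\le L\le n^2$, and $M=\mst_{\D}(A)$. We fix a metric
$d^*\in\D$ attaining $M$. It is used only in the analysis.

We shall cover $[n]$ by public, possibly overlapping sets called {\em
groups}. When an index $i$ is placed in a group, node $i$ keeps a
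fingerprint of $a_i$, called its {\em tag}. The tags of the members of a
group, together with the public information, will determine the rows of
the members.

The indices are placed in phases. A phase has a set $U$ of waiting
indices and a radius $r$. For a group $S$ and a metric $d\in\D$, let
\[
\Gamma_d(S)=\{x\in\{0,1\}^n : d(x,a_i)\le r \mbox{ for some } i\in S\}.
\]
This set has at most $n^{cr+1}$ elements. If $d^*$ were known, a row in
$\Gamma_{d^*}(S)$ could join $S$ with a tag of $O(r\log n)$ bits. The
following protocol provides a substitute for the list $\Gamma_{d^*}(S)$.

\par\vskip 5pt\noindent
{\bf protocol} $LEARN(U,r)$
\par\noindent
{\em Input}: A nonempty set $U\subseteq[n]$, an integer $r\ge 1$,
$N\le n$ groups, and the element $\alpha$, all public.
\par\noindent
{\em Output}: For each group $S$, a list $\Lambda(S)$ that can be
computed by any node knowing the rows of $S$.
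\begin{enumerate}
\item
Let $\ell=r\lceil 10\log n\rceil$, and let $H\ge 0$ be the least integer
with $2^H\ell\ge L$. Set $\eta=n^{-5}$ and, for $p=0,\dots,H$,
\[
\ell_p=2^{H-p}\ell,\quad
b_p=\lceil \ell_p+(cr+\gamma+11)\log n\rceil,\quad
k_p=\left\lceil \frac{NL\log^3 n}{\ell_p}\right\rceil .
\]
\item
For $p=1,\dots,H$, node 1 draws the {\em $p$-th sample}, a sequence of
$k_p$ independent uniform elements of $U$, and sends it to all nodes.
Each sampled node sends the $b_{p-1}$-bit fingerprint of its row to all
nodes.
\item
The lists of a group $S$ are defined by the following local computation.
Start with $\Lambda_0(S)=\bigcup_{d\in\D}\Gamma_d(S)$. For $p=1,\dots,H$,
perform {\em stage} $p$ on the $p$-th sample $z_1,\dots,z_{k_p}$:
\begin{enumerate}
\item
Let $w_0$ be the uniform distribution on $\D$. For each distribution
$w_s$ of this stage, write
\[
q^S_s(x)=\sum_{d\,:\,x\in\Gamma_d(S)}w_s(d).
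\]
\item
For $s=1,\dots,k_p$, decode the fingerprint of $a_{z_s}$ against
$\Lambda_{p-1}(S)$. If the answer is ``absent'', set $w_s=w_{s-1}$. If it
is a point $x$, set
\[
w_s(d)=
\begin{cases}
w_{s-1}(d)\,\bigl(1-\eta+\eta/q^S_{s-1}(x)\bigr)
 & \mbox{if } x\in\Gamma_d(S),\\
w_{s-1}(d)\,(1-\eta) & \mbox{otherwise.}
\end{cases}
\]
\item
Set $\Lambda_p(S)=\{x : q^S_s(x)\ge 2^{-\ell_p}
\mbox{ for some } 0\le s<k_p\}$.
\end{enumerate}
The output list is $\Lambda(S)=\Lambda_H(S)$.
\end{enumerate}

All weights stay positive and all lists of $S$ are subsets of
$\Lambda_0(S)$, so Step 3(b) never divides by zero. The new weights sum
to $(1-\eta)+\eta=1$.

\begin{lemma}\label{lem: lists}
We have $H\le 2\log n$. For $0\le p\le H$, we have $b_p=O(\ell_p)$ and
$|\Lambda_p(S)|\le 2^{\ell_p}n^{cr+5}$. Each sample has at most $n^4$
elements, and $LEARN$ takes $\tilde O(1+NL/n)$ rounds.
\end{lemma}
\begin{proof}
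The bounds on $H$ and $b_p$ follow from $L\le n^2$ and
$\ell_p\ge 10r\log n$. Also, $k_p\le n^4$, as $NL\le n^3$. Since
$\ell_0\ge L$, we have $|\Lambda_0(S)|\le 2^{\ell_0}n^{cr+1}$. In any
stage,
\[
\sum_x q^S_s(x)=\sum_{d}w_s(d)\,|\Gamma_d(S)|\le n^{cr+1}.
\]
So each of the $k_p$ values of $s$ contributes at most
$2^{\ell_p}n^{cr+1}$ points to $\Lambda_p(S)$.

For $p\ge 1$, the minimality of $H$ gives $\ell_p<L$. Hence the $p$-th
sample and its fingerprints have $O(k_p\ell_p)=\tilde O(NL)$ bits in
total. The round bound follows from Lemma \ref{lem: route}. \qed
\end{proof}

The main protocol of this section inserts the rows in random order, in
batches of doubling size. A group that attracts many new members is
copied, and the new members are divided among the copies. We do not
split the old members, because they are needed to decode the new ones.

\par\vskip 5pt\noindent
{\bf protocol} $GROUP(A,t,W)$
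\par\noindent
{\em Input}: The matrix $A$, with $a_i$ held by node $i$, and public
integers $t,W$ with $1\le t\le\lceil\sqrt n\rceil$ and $n\le W\le n^2$.
\par\noindent
{\em Output}: Either ``abort'', or groups covering $[n]$ and a tag at
each node.
\begin{enumerate}
\item
Node 1 draws $\alpha$ and a uniformly random order of $[n]$ and sends
them to all nodes. Batch $0$ consists of the first index in this order.
For $j=1,\dots,\lceil\log n\rceil$, batch $j$ consists of the indices in
positions $2^{j-1}+1,\dots,\min\{2^j,n\}$. Batch $0$ is the only initial
group, and the tag of its member is its $n$-bit fingerprint. Set
$Q=32W\lceil\log n\rceil$.
\item
For $j=1,\dots,\lceil\log n\rceil$, let $U$ be batch $j$ and let $r=1$.
While $U\ne\emptyset$, perform the following {\em phase}, in which $N$ is
the number of groups at its start.
\begin{enumerate}
\item
If $r|U|>Q$, abort. Otherwise, run $LEARN(U,r)$, and let $b=b_H$.
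\item
Assign disjoint teams of $\lfloor n/N\rfloor$ nodes to the groups. Each
node in the team of $S$ receives the tags of the members of $S$,
reconstructs their rows as described below, and computes $\Lambda(S)$.
\item
Each team divides $U$ evenly among its nodes. The node responsible for
$i$ in the team of $S$ receives the $b$-bit fingerprint of $a_i$ and
decodes it against $\Lambda(S)$. Unless the answer is ``absent'', it
tells node $i$ that $S$ accepts $i$.
\item
Each accepted node $i$ chooses the first group that accepts it and
announces this choice to all nodes. It keeps its $b$-bit fingerprint as
its tag.
\item
For each group $S$ that was chosen, divide the indices that chose it
into as few parts as possible of size at most $\lceil |U|/t\rceil$.
Replace $S$ by the groups $S\cup P$, one for each part $P$. Then remove
the accepted indices from $U$ and double $r$.
\end{enumerate}
\end{enumerate}

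A node reconstructs the rows of a group by repeating its history. The
tag of the initial index determines its row. For a group $S\cup P$
created in some phase, the node first reconstructs the rows of $S$. It
then computes the list $\Lambda(S)$ of that phase from the public samples
and their fingerprints, and decodes the tags of $P$ against it. If such
a decoding returns ``absent'', it uses the zero row. All divisions and
assignments above follow a fixed rule, so the groups, the sets $U$, and
the lengths of the tags are public.

\begin{lemma}\label{lem: rounds}
Every run of $GROUP$ has $O(\log^2 n)$ phases and at most
$O(t\log^2 n)$ groups. Each group has $\tilde O(n/t)$ members, and their
tags have $\tilde O(n+W/t)$ bits in total. The run takes
$\tilde O(1+W/(tn)+tL/n)$ rounds.
\end{lemma}
\begin{proof}
A phase that does not abort has $r\le Q$, so there are $O(\log n)$
phases per batch. Consider such a phase, and let $m=\lceil|U|/t\rceil$.
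A group chosen by $u\ge 1$ indices is replaced by
$\lceil u/m\rceil\le 1+u/m$ groups. So the number of groups grows by at
most $|U|/m\le t$. In particular, $N\le n$ throughout.

By Lemma \ref{lem: lists}, $b=O(r\log n)$, and hence
$b|U|=\tilde O(W)$. In the phase, a group gains at most $m\le n/t+1$
members. Their tags have at most $m\min\{b,n\}\le b|U|/t+n$ bits. Summing
over the phases gives the size bounds.

We bound the rounds by Lemma \ref{lem: route}. Step 1 takes
$\tilde O(1)$ rounds, and Step 2(a) takes $\tilde O(1+tL/n)$ rounds by
Lemma \ref{lem: lists}. In Steps 2(b) and 2(c), each node is the source
of at most one fingerprint. In Step 2(b), a node receives
$\tilde O(n+W/t)$ bits. In Step 2(c), it receives at most $2N|U|/n+1$
fingerprints, that is, $\tilde O(tW/n+n)$ bits. This is
$\tilde O(W/t+n)$ because $t^2=O(n)$. The replies in Step 2(c) and the
announcements in Step 2(d) take one round each. \qed
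\end{proof}

Fix the random order and the randomness used for the samples. The {\em
ideal run} is the run in which every decoding is replaced by its correct
answer. Its groups, samples and lists do not depend on $\alpha$.

\begin{lemma}\label{lem: ideal}
With probability at least $1-n^{-\gamma}$, the actual run coincides with
the ideal one, and the rows of every group are correctly reconstructed
from its tags and the public information.
\end{lemma}
\begin{proof}
In the ideal run, $S$ accepts $i$ exactly when $a_i\in\Lambda(S)$. By
induction on the phases, every reconstruction in that run is therefore
correct. A reconstruction only repeats decodings that occur in Step 3(b)
of $LEARN$ or Step 2(c) of $GROUP$. There are at most
$O(\log^3 n)\cdot n\cdot n^4\le n^6$ distinct such decodings, and their
rows, lengths and lists are independent of $\alpha$. By Lemmata
\ref{lem: finger} and \ref{lem: lists}, each is incorrect with
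probability at most $2^{\ell_p}n^{cr+5}2^{-b_p}\le n^{-\gamma-6}$. If
none is incorrect, the two runs agree step by step. \qed
\end{proof}

The next lemma is the core of the argument. It assumes nothing about
the rows in $U$ that are far from a given group, although these rows
take part in the training of that group.

\begin{lemma}\label{lem: learn}
Consider a phase of the ideal run that does not abort, and condition on
everything before it. Let $G$ be the set of indices $i\in U$ such that
$a_i\in\Gamma_{d^*}(S)$ for some group $S$. With probability
$1-e^{-\Omega(\log^2 n)}$, all but at most $|U|/4$ indices of $G$ are
accepted in this phase.
\end{lemma}
\begin{proof}
For each $i\in G$, fix a group $S(i)$ with $a_i\in\Gamma_{d^*}(S(i))$. Let
\[
G_p=\{i\in G : a_i\in\Lambda_p(S(i))\}.
\]
Then $G_0=G$, and all indices in $G_H$ are accepted. Put
$\epsilon=1/(8\log n)$. Since $H\le 2\log n$, it suffices to show for
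each $p\ge 1$ that $|G_{p-1}\setminus G_p|\le\epsilon|U|$ with
probability $1-e^{-\Omega(\log^2 n)}$.

Fix $p$ and the samples of the earlier stages. For $s=1,\dots,k_p$, let
\[
E_s=\{i\in G_{p-1} : q^{S(i)}_{s-1}(a_i)<2^{-\ell_p}\}.
\]
This set is determined by $z_1,\dots,z_{s-1}$. By the definition of
$\Lambda_p$,
\begin{equation}\label{eq: lost}
G_{p-1}\setminus G_p\subseteq E_s\quad\mbox{for every } s.
\end{equation}
If $z_s\in E_s$, call step $s$ a {\em surprise} for the group $S(z_s)$.

We first bound the number $u$ of surprises for one group $S$. At a
surprise, the row $a_{z_s}$ belongs to $\Lambda_{p-1}(S)$, so it is
decoded. It also belongs to $\Gamma_{d^*}(S)$. Hence the weight that $S$
gives to $d^*$ is multiplied by at least
$\eta 2^{\ell_p}\ge 2^{\ell_p/2}$. Any other step multiplies this weight
by at least $1-\eta$, and $(1-\eta)^{k_p}\ge 1/2$. The weight starts at
no less than $2^{-L}$ and never exceeds $1$. Therefore
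$2^{-L-1}2^{u\ell_p/2}\le 1$, which gives $u\le 4L/\ell_p$. Thus, for
every outcome of the sample, there are at most $4NL/\ell_p$ surprises
altogether.

Let $Y_s=1$ if $z_s\in E_s$ or $|E_s|\le\epsilon|U|$, and let $Y_s=0$
otherwise. Given $z_1,\dots,z_{s-1}$, the probability that $Y_s=1$ is at
least $\epsilon$. So $\sum_sY_s$ stochastically dominates a binomial
variable with parameters $k_p$ and $\epsilon$. By the Chernoff bound,
\[
\sum_sY_s>\frac{\epsilon k_p}{2}\ge\frac{NL\log^2 n}{16\,\ell_p}
>\frac{4NL}{\ell_p}
\]
except with probability $e^{-\epsilon k_p/8}$. This probability is
$e^{-\Omega(\log^2 n)}$ since $\ell_p<L$. When the inequality holds, some
step with $Y_s=1$ is not a surprise. For this step,
$|E_s|\le\epsilon|U|$, and (\ref{eq: lost}) completes the proof. \qed
\end{proof}

\begin{lemma}\label{lem: abort}
If $W\ge M$, then the ideal run aborts with probability at most $1/3$.
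\end{lemma}
\begin{proof}
For an index $i$ outside batch $0$, let $\delta_i$ be the $d^*$-distance
from $a_i$ to the nearest row of an earlier batch. Let
$\Delta=\sum_i\delta_i$.

Fix a position in batch $j$. Let $i$ be the index in this position, and
let $Z$ consist of $i$ and the $2^{j-1}$ indices of the earlier batches.
Given $Z$, the index $i$ is uniform in $Z$. By Fact \ref{fact: tour}, the
distances from the rows of $Z$ to their nearest other rows of $Z$ sum to
at most $2M$. So the expectation of $\delta_i$ is at most
$2M/(2^{j-1}+1)$. Batch $j$ has at most $2^{j-1}$ positions, and
consequently the expectation of $\Delta$ is at most
$2M\lceil\log n\rceil\le Q/16$. By Markov's inequality, $\Delta\le Q/4$
with probability at least $3/4$.

Suppose that $\Delta\le Q/4$ and that the conclusion of Lemma
\ref{lem: learn} holds in all phases. This has probability at least
$2/3$. We show by induction that $r|U|\le Q$ at the start of each phase.
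For $r=1$, it follows from $|U|\le n$. Consider a phase with $r|U|\le Q$,
and let $U'$ be the set that remains after it. All indices of the earlier
batches belong to groups, so $G$ contains each $i\in U$ with
$\delta_i\le r$. Hence $|U'|\le\Delta/r+|U|/4$, and
\[
2r|U'|\le 2\Delta+\frac{r|U|}{2}\le Q .
\]
Thus the run does not abort. \qed
\end{proof}

Combining Lemmata \ref{lem: rounds}, \ref{lem: ideal} and
\ref{lem: abort}, we obtain the following theorem.

\begin{theorem}\label{theo: group}
Let $\D$ be a public family of at most $2^L$ admissible metrics. Let
$1\le L\le n^2$, $1\le t\le\lceil\sqrt n\rceil$ and $n\le W\le n^2$. The
protocol $GROUP(A,t,W)$ takes $\tilde O(1+W/(tn)+tL/n)$ rounds, and if
$W\ge\mst_{\D}(A)$, it aborts with probability at most $1/2$. For every
$A$, w.h.p.\ it either aborts or returns $\tilde O(t)$ public groups
covering $[n]$ such that:
\begin{enumerate}
\item each group has $\tilde O(n/t)$ members, whose tags have
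$\tilde O(n+W/t)$ bits in total;
\item any node that receives these tags can reconstruct the rows of the
group.
\end{enumerate}
\end{theorem}

\section{Boolean Matrix Multiplication and Exact MST for Clustered Data}

With the groups in hand, we multiply as in \cite{Lin24}: each node
combines one compressed set of rows of $A$ with a few columns of $B$.
The groups take the place of the pieces of the tree traversal. As the
MST cost is unknown, we search for it by doubling. Let $\D$ be a public
family of at most $2^L$ admissible metrics, where $L\ge 1$, and let
$\lambda=1+L/n$.

\par\vskip 5pt\noindent
{\bf protocol} $PRODUCT(A,B)$
\par\noindent
{\em Input}: Boolean $n\times n$ matrices $A$ and $B$, with their $i$-th
rows at node $i$.
\par\noindent
{\em Output}: Their Boolean product, with its $i$-th row at node $i$.
\begin{enumerate}
\item
If $L\le n^2$, try the values $W=n,2n,4n,\dots$ below $n^2$ and finally
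$W=n^2$. For each value, set $t=\lceil\sqrt{W/(\lambda n)}\,\rceil$ and
make $\Theta(\log n)$ independent runs of each of $GROUP(A,t,W)$ and
$GROUP(B^t,t,W)$. Stop at the first run that does not abort. If this is
a run on $B^t$, replace $(A,B)$ by $(B^t,A^t)$ below and transpose the
result at the end.
\item
If $L>n^2$ or all runs abort, divide $[n]$ evenly into
$\lceil\sqrt n\rceil$ groups, and let each row be its own tag.
\item
Let $N$ be the number of groups. Assign disjoint teams of
$\lfloor n/N\rfloor$ nodes to the groups. Each team divides the columns
of $B$ evenly among its nodes. Each team node receives its columns and
the tags of its group, and reconstructs the rows of the group.
\item
For all $i,j\in[n]$, the node responsible for column $j$ in the team of
the first group containing $i$ computes the entry $(i,j)$ of the product
and sends it to node $i$.
\end{enumerate}

\begin{lemma}\label{lem: mult}
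If the tags of each group have at most $s$ bits in total, then Steps 3
and 4 take $\tilde O(N+s/n)$ rounds.
\end{lemma}
\begin{proof}
Transpose $B$, so that node $j$ holds column $j$. A team node is
responsible for at most $2N+1$ columns. In Step 3, each node is the
source of one tag and one column, and it receives at most $s+(2N+1)n$
bits. In Step 4, it is the source of at most $(2N+1)n$ bits and receives
$n$ bits. Apply Lemma \ref{lem: route}. \qed
\end{proof}

\begin{theorem}\label{theo: main}
Let $\D$ be a public family of at most $2^L$ admissible metrics on
$\{0,1\}^n$, where $L\ge 1$, and let $\lambda=1+L/n$. For Boolean
$n\times n$ matrices $A$ and $B$, let
$M=\min\{\mst_{\D}(A),\mst_{\D}(B^t)\}$. W.h.p., $PRODUCT(A,B)$ computes
their Boolean product in
\[
\tilde O\left(\lambda+\sqrt{\lambda M/n}\right)
\]
rounds on the congested clique with $n$ nodes. Neither $M$ nor a metric
attaining it has to be known. For $L=\tilde O(n)$, the bound is
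$\tilde O(\sqrt{M/n+1})$.
\end{theorem}
\begin{proof}
There are $O(\log^2 n)$ runs of $GROUP$. By Theorem \ref{theo: group},
w.h.p.\ none of them returns incorrect groups, and then the product is
correct. By the choice of $t$, a run with budget $W$ takes
\[
\tilde O\left(t\lambda+\frac{W}{tn}\right)
=\tilde O\left(\lambda+\sqrt{\lambda W/n}\right)
\]
rounds. By Lemma \ref{lem: mult}, the same bound holds for Steps 3 and 4
applied to its groups.

Suppose that $L\le n^2$ and $M\le n^2$. For the first budget $W\ge M$,
each run on the better of $A$ and $B^t$ aborts with probability at most
$1/2$. So w.h.p.\ Step 1 ends with $W\le 2\max\{M,n\}$, and the bound
follows.

Otherwise, every budget that is tried is smaller than $M$. If Step 2 is
used, then Steps 3 and 4 take $\tilde O(\sqrt n)$ rounds by Lemma
\ref{lem: mult}. This is within the bound, since $L>n^2$ or $M>n^2$. \qed
\end{proof}

We return to the extended Hamming distance. A {\em rectangle} is a
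$0$-$1$ matrix whose ones fill the product of an interval of rows and an
interval of columns.

\begin{corollary}\label{cor: rect}
Suppose that, after some unknown permutations of its rows and of its
columns, one of the Boolean matrices $A$, $B$ is an integer linear
combination of $K$ rectangles. Then w.h.p.\ their Boolean product can be
computed in $\tilde O(\sqrt{K/n+1})$ rounds.
\end{corollary}
\begin{proof}
Let $\D$ consist of the extended Hamming distances under all orders of
the coordinates. The assumption is invariant under transposition, so it
suffices to show that $\mst_{\D}(A)\le 4K$ when $A$ satisfies it. Put $A$
in the promised orders and add zero columns $0$ and $n+1$. Consider the
numbers
\[
a_{i+1,j+1}-a_{i+1,j}-a_{i,j+1}+a_{i,j}
\qquad(1\le i<n,\ 0\le j\le n).
\]
Each rectangle contributes to at most four of them. Each of them has
absolute value at most $2$, since $A$ is Boolean. By (\ref{eq: eh}), the
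path through the consecutive rows has cost at most $4K$. Apply Theorem
\ref{theo: main}. \qed
\end{proof}

For $K\le n^2$, at least $2^K$ matrices satisfy this assumption, so a
node needs $\Omega(K/(n\log n))$ rounds to learn the whole matrix. The
next lemma shows that the parameters used in \cite{Lin24} can be as
large as possible on such matrices.

\begin{lemma}\label{lem: sep}
Let $n=2m$, and let $\rho\ge 24\log n$ divide $m$. There is a Boolean
$n\times n$ matrix that is a sum of at most $2\rho n$ rectangles after
permuting its rows and columns, while its rows and its columns both have
MST cost $\Omega(n^2)$ under $h$, and under $eh$ in the given order.
\end{lemma}
\begin{proof}
Let $V$ be an $m\times m$ matrix in which each row consists of $\rho$
constant blocks of equal length, with independent random values. The
matrix
\[
\begin{pmatrix}V&V^t\\ V^t&V\end{pmatrix}
\]
is a sum of at most $4m\rho$ rectangles. By Hoeffding's inequality, we
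can fix $V$ so that any two of its rows differ in between $\rho/4$ and
$3\rho/4$ blocks. Then any two of the first $m$ rows $x,y$ of the large
matrix satisfy $n/8\le h(x,y)\le 7n/8$, and so do any two of its first
$m$ columns.

Now permute the rows and the columns at random. For each such pair,
$x\oplus y$ is uniform in a set of at least
$\binom{n}{\lceil n/8\rceil}\ge 2^{n/2}$ strings. At most
$\sum_{j\le n/50}\binom{n+1}{j}\le 2^{n/4}$ strings have at most $n/100$
runs of ones. Hence there are permutations for which all these pairs
have $h(x,y)\ge eh(x,y)>n/100$. By Fact \ref{fact: tour}, each of the MST
costs is at least $mn/200$. \qed
\end{proof}

When rows are to be compared with rows, both sides can be compressed.

\begin{theorem}\label{theo: mst}
Let $d$ be a public admissible metric with $O(\log n)$-bit integer
values, such as the Hamming or the edit distance. Suppose that node $i$
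holds a point $a_i\in\{0,1\}^n$, and let $M$ be the cost of an MST of
these points under $d$. W.h.p., in $\tilde O(M/n^{3/2}+1)$ rounds, each
node $i$ can learn all distances $d(a_i,a_j)$, and an exact MST can be
computed.
\end{theorem}
\begin{proof}
Take $\D=\{d\}$ and $L=1$. Perform Steps 1 and 2 of $PRODUCT$ on the
matrix of the points alone, always with $t=\lceil\sqrt n\rceil$. As in
the proof of Theorem \ref{theo: main}, w.h.p.\ this takes
$\tilde O(M/n^{3/2}+1)$ rounds. It gives $\tilde O(\sqrt n)$ groups, each
with $\tilde O(\sqrt n)$ members and $\tilde O(n+M/\sqrt n)$ bits of
tags.

Distribute the $\tilde O(n)$ ordered pairs of groups evenly among the
nodes. Each node receives the tags for its $\tilde O(1)$ pairs and
computes the corresponding $\tilde O(n)$ distances. The distance
$d(a_i,a_j)$ is sent to node $i$ by the node that handles the first
groups containing $i$ and $j$, respectively. By Lemma \ref{lem: route},
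both deliveries fit in the bound. Finally, apply Fact \ref{fact: mst}.
\qed
\end{proof}

Thus polylogarithmically many rounds suffice for $M=\tilde O(n^{3/2})$.
The protocol for an exact Hamming MST in \cite{Lin24} takes
$O(n^{1-2/\omega+\epsilon})$ rounds regardless of $M$.

\section{Lower Bounds}

In this section, protocols may be nonuniform and may use shared random
bits. We may assume that every message has exactly $\beta$ bits. Once the
random bits are fixed, the output of a node after $T$ rounds is a
function of its {\em view}, which consists of its input and the messages
it has received. A view can be encoded by $v=2n+Tn\beta$ bits.

In the {\em meeting task}, each node outputs some rows of $A$ and some
columns of $B$, together with their indices. All outputs must be correct,
and for all $i,j$, some node must output both row $i$ and column $j$.
Steps 1--3 of $PRODUCT$ solve this task within the bound of Theorem
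\ref{theo: main}.

\begin{theorem}\label{theo: meet}
Let $n\le M\le n^2$. Suppose that a protocol solves the meeting task in
$T$ rounds with probability at least $1/2$ whenever the rows of $A$ have
Hamming MST cost at most $M$. Then
$T\ge(\sqrt{\lfloor M/n\rfloor}-3)/\beta$.
\end{theorem}
\begin{proof}
Let $\rho=\lfloor M/n\rfloor$. Choose $B$ and the first $\rho$ columns of
$A$ uniformly at random, and let the rest of $A$ be zero. The rows of $A$
have MST cost at most $\rho n\le M$. Fix the random bits of the protocol
so that it succeeds on this distribution with probability at least $1/2$.

For a fixed node and a fixed view, the output is fixed. If it lists more
than $(v+n)/\rho$ rows or more than $(v+n)/n$ columns, then it agrees
with the random input with probability at most $2^{-v-n}$. There are $n$
nodes with at most $2^v$ views each, and $n2^{-n}<1/2$. So there is a
successful execution in which no node exceeds either limit. All $n^2$
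pairs are covered in it, whence
\[
n\cdot\frac{v+n}{\rho}\cdot\frac{v+n}{n}\ge n^2 .
\]
This says that $3+T\beta\ge\sqrt\rho$. \qed
\end{proof}

The second bound concerns the product itself. Let $R(n)$ be the least
number of rounds in which the Boolean product of two arbitrary
$n\times n$ matrices can be computed with error probability at most
$1/3$. Clearly, $1\le R(n)\le n$.

\begin{theorem}\label{theo: size}
For every integer $L\ge 4n$, there is a family $\D$ of at most $2^L$
admissible metrics with the following property. Any protocol that
computes the Boolean product of $A$ and $B$ with error probability at
most $1/6$ whenever $\mst_{\D}(A)\le n$ takes at least
\[
\min\left\{R(n),\ \frac{L-4n}{n\beta}\right\}
\]
rounds.
\end{theorem}
\begin{proof}
Let $T\ge 0$ be the largest integer with $T<R(n)$ and $4n+Tn\beta\le L$.
It suffices to rule out protocols with $T$ rounds. Since $T<R(n)$, the
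minimax principle \cite{Yao77} gives a distribution $\mu$ on the pairs
$(A,B)$ under which every deterministic $T$-round protocol errs with
probability greater than $1/3$.

Such a protocol specifies at most $n\beta$ bits for each node, each of
the $T$ rounds and the output step, and each of at most $2^v$ views. It
is therefore described by $n(T+1)n\beta\,2^v\le 2^{v+n}$ bits.

Draw $m=2^L\ge 2^{v+2n}$ independent pairs from $\mu$. By Hoeffding's
inequality, a fixed deterministic protocol errs on at most $m/6$ of them
with probability at most $e^{-m/18}$. As $2^{2^{v+n}}e^{-m/18}<1$, we can
fix the pairs so that every deterministic $T$-round protocol errs on more
than $m/6$ of them. By averaging, every randomized $T$-round protocol
errs on one of these pairs with probability greater than $1/6$.

For each drawn matrix $A$, add to the hypercube on $\{0,1\}^n$ the edges
between distinct consecutive rows of $A$. Let $d_A$ be the shortest path
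metric of the resulting graph. Its degrees are at most $3n$, so a ball of
radius $r$ has at most $(3n+1)^r\le n^{2r}$ points. Thus $d_A$ is
admissible, and the rows of $A$ have MST cost less than $n$ under it. Let
$\D$ consist of the metrics $d_A$. \qed
\end{proof}

Only $2^L$ matrices $A$ occur in this proof. Hence a bound on the number
of possible matrices $A$ does not by itself allow anything substantially
better than reconstruction or unrestricted multiplication. The square
root in Theorem \ref{theo: main} comes from the clustering.

\section{Final Remarks}

Our protocols use $\D$ only through membership in balls, and they never
single out a good metric. They also use nothing about the Boolean
product except that each entry is a function of one row and one column.
Theorem \ref{theo: main} therefore holds for any such function with
$O(\log n)$-bit values, including the inner product over the integers.

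Theorem \ref{theo: meet} is not a lower bound for the product. For the
fixed Hamming metric, the differences of the rows along an approximate
MST form an integer matrix with $O(M+n)$ nonzero entries. By
\cite[Theorem 8]{CDKL21}, such a matrix can be multiplied by an arbitrary
one in $O((M/n)^{1/3}+1)$ rounds. This uses a known linear structure,
which a general admissible metric lacks. We do not know whether the cube
root is attainable in Corollary \ref{cor: rect}.

Two further questions remain open. The first is whether
$\sqrt{\lambda M/n}$ in Theorem \ref{theo: main} can be replaced by
$\sqrt{M/n}$ when $\lambda$ is polynomially large. The second is whether
the round bound of Corollary \ref{cor: rect} can be achieved with
polynomial local computation, as the bound in \cite{Lin24} is.

\end{document}
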